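\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{enumerate}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{example}[definition]{Example}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\SOC}[1]{\mathcal{K}^{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tp}{top}

\title{The Shape of Weak Infeasibility in\\ Second Order Cone Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the right-hand side of a second order cone feasibility problem depends affinely on a parameter. We ask what the set of weakly infeasible parameters can look like, and whether the number $m$ of Lorentz cones controls it. Up to homeomorphism, we answer this for every $m$. For $m\le 2$, the possible sets are the semialgebraic sets that are unions of $m$ locally compact subsets. For $m\ge 3$, every semialgebraic set is possible. Consequently, with three Lorentz cones, no bounded number of closed conditions on the right-hand side can decide feasibility. When $m$ is unrestricted, we also describe the possible sets exactly, in terms of closed representable sets. In particular, a convex set is second order cone representable if and only if it is a finite union of closed representable sets, each with a semialgebraic family of faces deleted.
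\end{abstract}

\section{Introduction}
A second order cone feasibility problem (SOCFP) has the form
\begin{equation*}
\text{find } x\in K\cap (L+c),\qquad K=\SOC{n_1}\times\dots\times\SOC{n_m}\times P, \tag{$\mathcal F$}
\end{equation*}
where the $\SOC{n_i}$ are Lorentz cones, $P$ is a polyhedral cone, $L\subseteq\R^n$ is a subspace and $c\in\R^n$. We denote it by $(K,L,c)$ and say that it has $m$ Lorentz cones. Linear constraints are not counted. An infeasible problem is \emph{weakly infeasible} if $K$ and $L+c$ are at distance zero, and \emph{strongly infeasible} otherwise. Thus the feasible right-hand sides form the cone $K+L$, and the weakly infeasible ones form the set
\[
W(K,L)=\cl(K+L)\setminus(K+L).
\]

Earlier work has concentrated on two matters. One is whether $W(K,L)$ is empty \cite{BM,Pataki}. The other is the structure and certification of a single weakly infeasible problem \cite{Hu,LP,LMT}. In particular, Louren\c{c}o, Muramatsu and Tsuchiya \cite{LMT} showed that a weakly infeasible SOCFP stays weakly infeasible on an affine subspace of dimension at most $m$. Their bound depends neither on the dimensions of the cones nor on the number of linear constraints. Their method relaxes the cones until weak infeasibility disappears, so it computes $\cl(K+L)$, but it forgets which boundary points were feasible.

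This paper is about the forgotten information. By a \emph{family} we mean the problems $(K,L,c(p))$, where $K$ and $L$ are fixed and $c:\R^k\to\R^n$ is affine. Its \emph{feasible set} $S$ and its \emph{weakly infeasible set} $W$ are the preimages under $c$ of $K+L$ and of $W(K,L)$. Both are semialgebraic. Which sets $W$ occur? Does $m$ limit their complexity, as it limits the complexity of a single problem? We have not found these questions in the literature.

We make two main contributions. The first is a complete answer up to homeomorphism (Theorem \ref{thm:main}). The semialgebraic sets that occur are the following.
\begin{center}
\begin{tabular}{c|l}
Lorentz cones & possible weakly infeasible sets\\ \hline
$0$ & the empty set\\
$1$ & locally compact sets\\
$2$ & unions of two locally compact sets\\
$3$ or more & all
\end{tabular}
\end{center}
So the largest number of locally compact pieces needed is $0,1,2$ and then unbounded. With three cones this happens even though one fixed direction suffices to approach the cone in every weakly infeasible member of the family.

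The second contribution is an exact description of the pairs $(S,W)$ when $m$ is unrestricted (Theorem \ref{thm:exact}). It reduces second order cone representability of arbitrary convex sets to the closed case, for which Scheiderer \cite{Sch21} gave algebraic criteria. For instance, every semialgebraic subset of a sphere is itself a weakly infeasible set.

We use two tools. The restrictions come from a branching version of the relaxation sequences of \cite{LMT}, in which each relaxed cone is accompanied by the face where the relaxation fails to be exact. The constructions come from splitting a boundary point $x$ of a Lorentz cone into two points of the cone. Each part must be of the form $tx$, so a convex constraint multiplies a variable by a parameter.

Section \ref{sec:notation} fixes notation, and Section \ref{sec:branch} introduces branching. Section \ref{sec:two} treats problems with at most two Lorentz cones, and Section \ref{sec:three} completes the classification. Section \ref{sec:exact} gives the exact description, and Section \ref{sec:conc} concludes.

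\section{Notation and preliminary considerations}\label{sec:notation}
For $n\ge3$, let $\SOC{n}=\{(x_0,\overline x)\in\R\times\R^{n-1}\mid x_0\ge\norm{\overline x}\}$, and put $x'=(x_0,-\overline x)$. The proper faces of $\SOC{n}$ are $\{0\}$ and the boundary rays. Hence nonzero points on distinct boundary rays add up to an interior point. Also, if $x$ is a boundary point and $x\pm v\in\SOC{n}$, then $v$ is a multiple of $x$. We write $Q_i=\SOC{n_i}$ for the Lorentz factors of $K$, and $x_i$ for the corresponding blocks of $x$.

A constraint written as $\norm{w}^2\le st$ always stands for the single Lorentz constraint on $(s+t,s-t,2w)$, so it includes $s,t\ge0$. A system $c(p)+By\in K$ in the variables $y$ is identified with the family in which $L$ is the range of $B$.

A \emph{partly open polyhedron} is a set $N=\{x\in\Pi\mid g(x)>0\}$, where $\Pi$ is a polyhedron and $g$ is a minimum of finitely many affine functions, with $g\ge0$ on $\Pi$. If $\varphi$ is linear, then
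\begin{equation}\label{eq:image}
\begin{gathered}
\varphi(N)=\{y\in\varphi(\Pi)\mid \hat g(y)>0\},\\
\text{where }\hat g(y)=\max\{\min(1,g(x))\mid x\in\Pi,\ \varphi(x)=y\}.
\end{gathered}
\end{equation}
The hypograph of $\hat g$ is a linear image of a polyhedron, hence a polyhedron \cite[Theorem 19.3]{Rock}. Therefore $\varphi(N)$ is a partly open polyhedron, and it is open in $\varphi(\Pi)$.

A subset of $\R^n$ is \emph{locally closed} if it is a difference of two closed sets. This is equivalent to being locally compact, so it is a local property and is preserved by homeomorphisms between subsets. It is also equivalent to closedness of the \emph{frontier} $\partial X=\cl X\setminus X$. The next lemma belongs to the theory of Hausdorff's difference hierarchy; see Dougherty and Miller \cite{DM}. We include a proof for completeness.

\begin{lemma}\label{lem:frontier}
If $X\subseteq\R^n$ is a union of $m$ locally closed sets, then $\partial^{2m}X=\emptyset$ and
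\[
X=\bigcup_{j=0}^{m-1}\left(\cl\partial^{2j}X\setminus\cl\partial^{2j+1}X\right).
\]
In particular, if $X$ is semialgebraic, then it is a union of $m$ differences of closed semialgebraic subsets of $\cl X$.
\end{lemma}
\begin{proof}
For every set $A$ we have $\partial^2A\subseteq A$ and $A\setminus\partial^2A=\cl A\setminus\cl\partial A$. So it is enough to prove that $\partial^{2m}X=\emptyset$. Write $X=\bigcup_{i=1}^m(A_i\setminus B_i)$ with $A_i,B_i$ closed. We show by induction that each point of $\partial^{2j}X$ lies in at least $j$ of the sets $B_i$.

A point $x\in\partial^{2j+1}X$ lies outside $X$ and is a limit of points of $\partial^{2j}X\subseteq X$. We may assume that all these points lie in the same $A_i\setminus B_i$ and in the same $j$ sets $B_l$, where necessarily $l\ne i$. Then $x$ lies in these $B_l$ and in $A_i\setminus X\subseteq B_i$. Lying in at least $j+1$ of the sets is a closed condition, so it also holds on $\partial^{2j+2}X$. This completes the induction. No point of $X$ lies in all $m$ sets $B_i$, so $\partial^{2m}X=\emptyset$.
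\end{proof}

\begin{example}\label{ex:parity}
Let $X$ consist of the points of $\R^{2m}_+$ with an even number of nonzero coordinates. The points of $\partial^jX$ are those with $2m-j$, $2m-j-2,\dots$ nonzero coordinates. So $\partial^{2m}X=\{0\}$, and $X$ is not a union of $m$ locally closed sets.
\end{example}

\section{Branching relaxation of SOCFPs}\label{sec:branch}
Fix $L$. Following \cite{LMT}, a \emph{reducing direction} for $K$ is a point of $K\cap L$ with a nonzero Lorentz block. The closedness assertion below is the reason why the last problem of a maximal relaxation sequence is never weakly infeasible \cite[Proposition 7]{LMT}. We will also need the boundedness assertion.

\begin{lemma}\label{lem:closed}
Suppose that $K$ has no reducing direction. If $x^\nu\in K\cap(L+c^\nu)$ and the $c^\nu$ are bounded, then the Lorentz blocks of the $x^\nu$ are bounded. Moreover, $K+L$ is closed.
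\end{lemma}
\begin{proof}
Let $q^\nu$ collect the Lorentz blocks of $x^\nu$. The cone $M=(\{0\}\times P)+L$ is polyhedral, hence closed, and $c^\nu-(q^\nu,0)\in M$. If the $q^\nu$ were unbounded, normalizing and taking a limit would give a nonzero $q\in Q_1\times\dots\times Q_m$ with $-(q,0)\in M$. Then $(q,v)\in L$ for some $v\in P$, and this is a reducing direction. So the $q^\nu$ are bounded. If $c^\nu\to c$, any limit point $q$ of the $q^\nu$ satisfies $c-(q,0)\in M$, whence $c\in K+L$.
\end{proof}

Given $a\in L$ with $a_i\in Q_i\setminus\{0\}$, define
\[
Q_i^+=\{v\mid v^Ta_i'\ge0\},\qquad Q_i^>=\{v\mid v^Ta_i'>0\},\qquad Q_i^0=\{v\in Q_i\mid v^Ta_i'=0\}.
\]
Let $K^+$, $K^>$ and $K^0$ be obtained from $K$ by putting these sets in place of $Q_i$. The set $Q_i^+$ is a half-space, and $Q_i^0$ is a ray or $\{0\}$. We absorb them into the polyhedral part, so $K^+$ and $K^0$ have $m-1$ Lorentz cones. Note that $K^0\subseteq K\subseteq K^+$.

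\begin{lemma}\label{lem:split}
Let $a$ be as above. Let $Y$ be a set of values for the blocks other than the $i$-th. Suppose that $Y$ is closed under adding nonnegative multiples of the corresponding part of $a$. Then
\[
(Q_i\times Y)+L=\big((Q_i^>\cup Q_i^0)\times Y\big)+L.
\]
In particular, if $a\in K$, then $K+L=(K^>+L)\cup(K^0+L)$.
\end{lemma}
\begin{proof}
We have $Q_i^0\subseteq Q_i\subseteq Q_i^>\cup Q_i^0$. Lemma 1 of \cite{LMT} states that if $v^Ta_i'>0$, then $v+ta_i\in\inte Q_i$ for all large $t$. So every $x\in Q_i^>\times Y$ satisfies $x+ta\in Q_i\times Y$ for large $t$.
\end{proof}

\begin{definition}[Leaves]
If $K$ has no reducing direction, its only \emph{leaf} is $K$. Otherwise, fix a reducing direction $a$ and a Lorentz block with $a_i\neq0$. The leaves of $K$ are then the leaves of $K^+$ together with the leaves of $K^0$.
\end{definition}

There are at most $2^m$ leaves, and they do not depend on $c$. By Lemma \ref{lem:closed}, $\widetilde K+L$ is closed for every leaf $\widetilde K$.

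\begin{proposition}\label{prop:leaves}
For every nonempty convex set $X\subseteq K$, there is a leaf $\widetilde K$ such that $X\subseteq\widetilde K$ and $(\ri X)+\widetilde K\subseteq K+L$.
\end{proposition}
\begin{proof}
We use induction on $m$. If there is no reducing direction, take $\widetilde K=K$. If $X\subseteq K^0$, apply the induction hypothesis to $K^0$. Otherwise, the linear function $x\mapsto x_i^Ta_i'$ is nonnegative and not identically zero on $X$, so it is positive on $\ri X$. Let $\widetilde K$ be the leaf given by the induction hypothesis for $X\subseteq K^+$. For $x\in\ri X$ and $y\in\widetilde K$,
\[
x+y=\tfrac12x+\tfrac12(x+2y)\in\tfrac12x+K^++L\subseteq K^>+L\subseteq K+L.\qedhere
\]
\end{proof}

\section{Problems with at most two Lorentz cones}\label{sec:two}
With two Lorentz cones, our description of $K+L$ involves a number of partly open polyhedra that depends on the linear constraints. The next lemma merges them into one locally closed set.

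\begin{lemma}\label{lem:glue}
Let $C$ be closed and let $S=O\cup F\cup N_1\cup\dots\cup N_s\subseteq C$. Suppose that $O$ is open in $C$, that $F$ is closed, and that the $N_j$ are partly open polyhedra with
\[
\tfrac12(N_j+N_l)\subseteq O\quad\text{for }j\ne l.
\]
Then $C\setminus S$ is a union of two locally closed sets.
\end{lemma}
\begin{proof}
The set $E=C\setminus O$ is closed. Put $\Lambda=\bigcup_j(N_j\cap E)$. We claim that a point $c\in N_j$ cannot be a limit of points $c^\nu\in N_l\cap E$ with $l\ne j$.

Suppose it is, and write $N_l=\{x\in\Pi\mid g(x)>0\}$. Then $c\in\Pi$. Since $\Pi$ is a polyhedron, $c+3(c^\nu-c)\in\Pi$ for large $\nu$. The midpoint of this point and $c^\nu$ is $2c^\nu-c$. It belongs to $N_l$, because $g$ is concave and nonnegative on $\Pi$ and $g(c^\nu)>0$. Hence $c^\nu\in\frac12(N_j+N_l)\subseteq O$, which contradicts $c^\nu\in E$.

By the claim, $\Lambda$ coincides with $N_j\cap E$ near each point of $N_j\cap E$. So $\Lambda$ is locally closed, and $\partial\Lambda$ is a closed subset of $E$. Finally,
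\[
C\setminus S=E\setminus(\Lambda\cup F)=\big(E\setminus(\cl\Lambda\cup F)\big)\cup(\partial\Lambda\setminus F).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:two}
If $m\le2$, then $W(K,L)$ is a union of $m$ locally closed sets.
\end{theorem}
\begin{proof}
Put $C=\cl(K+L)$. If $K$ has no reducing direction, then $W(K,L)=\emptyset$; this covers $m=0$. Otherwise, we may assume that there is a reducing direction $a$ with $a_1\ne0$. Splitting the first block gives
\[
K+L=(K^>+L)\cup(K^0+L).
\]

Suppose that $m=1$. By \eqref{eq:image}, $K^>+L$ is open in the polyhedral cone $K^++L$, which contains $C$. Also, $K^0+L$ is closed. So $W(K,L)$ is the difference of the closed sets $C\setminus(K^>+L)$ and $K^0+L$.

Now suppose that $m=2$. We check the hypotheses of Lemma \ref{lem:glue} for $S=K+L$ in two cases.

\medskip\noindent
\emph{Case 1: $K^+$ has a reducing direction $d$.} If $K^0$ has a reducing direction, choose $d$ to be one. Use $d$ to split the second block, and abbreviate $(A\times B\times P)+L$ by $[A,B]$. Lemma \ref{lem:split} gives
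\[
K^>+L=O\cup N_1,\qquad O=[Q_1^>,Q_2^>],\quad N_1=[Q_1^>,Q_2^0].
\]
By \eqref{eq:image}, $N_1$ is a partly open polyhedron, and $O$ is open in the polyhedral cone $[Q_1^+,Q_2^+]\supseteq C$. If $K^0$ has no reducing direction, take $s=1$ and $F=K^0+L$. Otherwise $d\in K^0$, and Lemma \ref{lem:split} gives
\[
K^0+L=N_2\cup F,\qquad N_2=[Q_1^0,Q_2^>],\quad F=[Q_1^0,Q_2^0].
\]
Here $F$ is polyhedral and $\frac12(N_1+N_2)\subseteq O$, as required.

\medskip\noindent
\emph{Case 2: $K^+$ has no reducing direction.} Then neither has $K^0$, so $F=K^0+L$ and $K^++L$ are closed. Let $\Sigma=K^>+L$, and let $O$ be the interior of $\Sigma$ relative to $C$. Consider the polyhedral cone
\[
\Pi=\{(c,q)\mid c\in(Q_1^+\times\{q\}\times P)+L\}
\]
and the convex sets $\Phi(c)=\{q\in Q_2\mid(c,q)\in\Pi\}$. Since $C\subseteq K^++L$, the set $\Phi(c)$ is nonempty for every $c\in C$. By \eqref{eq:image}, there is a function $g\ge0$ on $\Pi$, a minimum of finitely many affine functions, such that
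\[
\Sigma=\{c\mid g(c,q)>0\text{ for some }q\in\Phi(c)\}.
\]
For $c\in\Sigma$ there are three possibilities.

$(a)$ \emph{$\Phi(c)$ meets $\inte Q_2$.} By averaging, some $q\in\Phi(c)\cap\inte Q_2$ has $g(c,q)>0$. Let $c^\nu\to c$ in $C$. The linear system $(c^\nu,\,\cdot\,)\in\Pi$ is solvable, and $q$ violates it by $O(\norm{c^\nu-c})$. Hoffman's bound \cite{Hoffman} says that the distance to the solution set of a solvable linear system is at most a constant times the violation, where the constant does not depend on the right-hand side. So there are $q^\nu\to q$ with $(c^\nu,q^\nu)\in\Pi$. Eventually $q^\nu\in Q_2$ and $g(c^\nu,q^\nu)>0$. Hence $c\in O$.

$(b)$ \emph{$\Phi(c)$ is a single point $q$.} Let $c^\nu\to c$ in $C$, and pick $q^\nu\in\Phi(c^\nu)$. By Lemma \ref{lem:closed} for $K^+$, the $q^\nu$ are bounded. Their limit points lie in $\Phi(c)$, so $q^\nu\to q$. Again $g(c^\nu,q^\nu)>0$ eventually, and $c\in O$.

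$(c)$ \emph{$\Phi(c)$ is a nondegenerate segment in a boundary ray $r$ of $Q_2$.} We show that only finitely many rays arise in this way. Take $q\in\ri\Phi(c)$, and let $G$ be the face of $\Pi$ with $(c,q)\in\ri G$. Put $V_G=\{v\mid(0,v)\in\spn G\}$. The face $G$ contains $\{c\}\times\Phi(c)$, so $r\subseteq V_G$. Conversely, if $v\in V_G\cap Q_2$, then $q+\varepsilon v\in\Phi(c)\subseteq r$ for small $\varepsilon>0$, so $v\in r$. Thus $r=V_G\cap Q_2$, and $\Pi$ has finitely many faces.

Let $r_1,\dots,r_s$ be the distinct rays arising in $(c)$, and define
\[
N_j=\{c\mid (c,q)\in\Pi\text{ and }g(c,q)>0\text{ for some }q\in r_j\setminus\{0\}\}.
\]
These are partly open polyhedra by \eqref{eq:image}, and $\Sigma=O\cup N_1\cup\dots\cup N_s$. For $j\ne l$, every point of $\frac12(N_j+N_l)$ lies in $\Sigma$ and satisfies $(a)$, so it lies in $O$.
\end{proof}

\section{The number of Lorentz cones needed to realize a set}\label{sec:three}
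Every semialgebraic set is semialgebraically homeomorphic to a bounded one, so we may work inside a cube of positive dimension. Given finitely many semialgebraic subsets of the cube, there is a semialgebraic homeomorphism from the cube onto a finite simplicial complex that maps each subset onto a union of open simplices \cite[Theorem 9.2.1]{BCR}.

We will use the standard model of the barycentric subdivision of this complex. Let $V$ be its set of nonempty simplices, ordered by inclusion, and let
\[
\Delta=\Big\{u\in\R^V\ \Big|\ u\ge0,\ \sum_{v}u_v=1\Big\},\qquad
\Gamma=\{u\in\Delta\mid\text{the support of $u$ is a chain}\}.
\]
For $u\in\Gamma$, let $\tp(u)$ be the largest element of the support. If $b_v$ is the barycenter of $v$, then $u\mapsto\sum_vu_vb_v$ is a homeomorphism from $\Gamma$ onto the complex, and it sends $u$ into the open simplex $\tp(u)$. So each of the given subsets is identified with a set
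\[
\Gamma_A=\{u\in\Gamma\mid\tp(u)\in A\},\qquad A\subseteq V.
\]
Define
\[
s_A(u)=\sum_{v\notin A}u_v,\qquad \delta(u)=\min\{s_A(u)\mid A\text{ is a chain}\}.
\]
On $\Delta$, the function $\delta$ is nonnegative and vanishes exactly on $\Gamma$. A constraint $\theta\le\delta(u)$ is a finite system of linear inequalities. If $\Gamma_A$ is closed, then $A$ contains all faces of its members, and so $\Gamma_A=\{u\in\Gamma\mid s_A(u)=0\}$.

\begin{proposition}\label{prop:pieces}
Let $X$ be a semialgebraic set that is a union of $m$ locally compact subsets. Then $X$ is semialgebraically homeomorphic to the weakly infeasible set of a family with $m$ Lorentz cones.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:frontier}, we may assume that $X=\bigcup_{j=1}^m(\Gamma_{A_j}\setminus\Gamma_{B_j})$, with all $\Gamma_{A_j}$ and $\Gamma_{B_j}$ closed. Consider the family with parameter $u$, variables $\theta,y_1,\dots,y_m$, and constraints
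\[
u\in\Delta,\qquad\theta\le\delta(u),\qquad s_{B_j}(u)^2\le y_j\,\big(\theta+s_{A_j}(u)\big)\quad(j=1,\dots,m).
\]
If $u\notin\Delta$, a constraint that involves no variables is violated, so the problem is strongly infeasible. If $u\in\Delta$, we may take $\theta=\delta(u)$. The problem is then infeasible exactly when $\delta(u)=s_{A_j}(u)=0<s_{B_j}(u)$ for some $j$, that is, when $u\in X$. Since $V$ is not a chain, all points of $\ri\Delta$ are feasible. So each point of $X$ is a limit of feasible parameters, and is weakly infeasible.
\end{proof}

\begin{proposition}\label{prop:three}
Every semialgebraic set $X$ is semialgebraically homeomorphic to the weakly infeasible set of a family with three Lorentz cones.
\end{proposition}
\begin{proof}
We may assume that $X=\Gamma_A$. The parameters are $(u,z)\in\R^V\times\R$, and the variables are $w\in\R^V$ and $t,r,y\in\R$. The constraints are $u\in\Delta$ and
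\begin{gather}
\norm{w}^2\le tr,\qquad\norm{u-w}^2\le(1-t)(z-r),\label{eq:mult}\\
1\le ty,\label{eq:pos}\\
w_v\le\delta(u)+\sum_{v'>v}u_{v'}\qquad(v\in A).\label{eq:top}
\end{gather}
The Lorentz constraints are \eqref{eq:mult} and \eqref{eq:pos}. As before, the problem is strongly infeasible for $u\notin\Delta$, so let $u\in\Delta$. For all values of the variables, the two blocks in \eqref{eq:mult} add up to $\omega=(1+z,1-z,2u)$.

If $z<\norm u^2$, then $\omega$ is outside the Lorentz cone. The distances of the two blocks to that cone add up to at least the distance of $\omega$. So the problem is strongly infeasible.

If $z>\norm u^2$, then $w=0$, $r=0$, a small $t>0$ and $y=1/t$ give a feasible point.

If $z=\norm u^2$, then $\omega$ spans a boundary ray. So \eqref{eq:mult} holds exactly when its first block is $\alpha\omega$ with $0\le\alpha\le1$, that is, when
\[
0\le t\le1,\qquad r=tz,\qquad w=tu.
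\]
Constraint \eqref{eq:pos} can be met exactly when $t>0$. Taking $t$ small, we see that the problem is infeasible exactly when some $v\in A$ has $u_v>0$ and a zero right-hand side in \eqref{eq:top}. This says that $u\in\Gamma$ and $\tp(u)\in A$. Such a parameter is the limit of the feasible parameters $(u,z+\varepsilon)$, so it is weakly infeasible.

The weakly infeasible set is therefore $\{(u,\norm u^2)\mid u\in\Gamma_A\}$.
\end{proof}

\begin{theorem}\label{thm:main}
For a semialgebraic set $X$ and an integer $m\ge0$, the following are equivalent.
\begin{enumerate}[i.]
\item $X$ is homeomorphic to the weakly infeasible set of a family with at most $m$ Lorentz cones.
\item Either $m\ge3$, or $X$ is a union of $m$ locally compact subsets.
\end{enumerate}
When they hold, the homeomorphism can be chosen semialgebraic, and the family can be chosen with integer data.
\end{theorem}
\begin{proof}
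Preimages of locally closed sets under affine maps are locally closed. So Theorem \ref{thm:two} shows that $(i)$ implies $(ii)$. The rest follows from Propositions \ref{prop:pieces} and \ref{prop:three}, whose systems have integer coefficients.
\end{proof}

The case $m\ge3$ is a universality statement in the spirit of Mn\"ev's theorem on configuration spaces \cite{Mnev}. Yet, measured by the number of directions in \cite{LMT}, the problems in Proposition \ref{prop:three} are as simple as possible. For every weakly infeasible parameter, the cone is approached by setting $t=r=0$ and $w=0$ and letting $y\to\infty$.

\begin{corollary}\label{cor:tests}
If $m\le2$, then $K+L$ is a Boolean combination of $2m+1$ closed sets. For every $N$, there is a pair $(K,L)$ with $m=3$ such that $K+L$ is not a Boolean combination of $N$ closed sets.
\end{corollary}
\begin{proof}
The first assertion follows from Theorem \ref{thm:two}, since $K+L=\cl(K+L)\setminus W(K,L)$. If $K+L$ is a Boolean combination of $N$ closed sets, then $W(K,L)$ and its affine preimages are unions of $2^{N}$ locally closed sets. Example \ref{ex:parity} and Proposition \ref{prop:three} give a family with $m=3$ for which this fails.
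\end{proof}

The condition that a fixed relaxation $(\widetilde K,L,c)$ is not strongly infeasible is closed in $c$. Hence no list of such tests, of length bounded in terms of $m$, can separate feasibility from weak infeasibility. Facial reduction, which is used for this purpose in \cite[Section 6]{LMT}, is not subject to this limitation, because its subproblems depend on the solutions of earlier ones.

\section{Determining the sets exactly}\label{sec:exact}
We now drop the restriction on $m$ and ask for the sets themselves. A set is \emph{(second order cone) representable} if it is the feasible set of a family. Representable sets, closed or not, are preserved by affine images and preimages, finite intersections, and convex hulls of finite unions; see \cite[Lemma 1.4 and Proposition 1.6]{Sch21}, where the last fact is proved by an argument of Netzer and Sinn \cite{NS}. Strict linear inequalities are representable, as in \eqref{eq:pos}.

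For a convex set $C$ and a subset $T\subseteq C$, define
\[
C[T]=\{(1-\lambda)t+\lambda p\mid t\in T,\ p\in C,\ 0\le\lambda<1\}.
\]
A point of $C$ lies in $C[T]$ exactly when the smallest face containing it meets $T$. So $C[T]$ is what remains of $C$ after deleting the faces that miss $T$. From the definition,
\begin{equation}\label{eq:absorb}
\tfrac12\big(C[T]+C\big)\subseteq C[T].
\end{equation}

\subsection{Deleting faces}
Netzer \cite[Theorem 3.8]{Netzer} proved that $C[T]$ is semidefinite representable if both $C$ and $T$ are. We need a second order cone version in which $T$ is only semialgebraic. Passing to the convex hull of $T$ does not help, since that hull may have no semidefinite representation \cite{Sch18}.

Instead we iterate the multiplication \eqref{eq:mult}, with one variable for each monomial, as in Lasserre's moment relaxations \cite{Lasserre}. Hu \cite{Hu} uses a related splitting of a cone vector to generate tangent directions. For a nonzero $x=(x_0,\overline x)$ in a Lorentz cone, put $\rho(x)=\overline x/x_0$.

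\begin{lemma}\label{lem:gadget}
Let $U\subseteq\R^{n_1-1}\times\dots\times\R^{n_r-1}$ be semialgebraic. Let $G$ be the set of $x\in Q_1\times\dots\times Q_r$ such that either some block is an interior point, or all blocks are nonzero and $(\rho(x_1),\dots,\rho(x_r))\in U$. Then $G$ is representable.
\end{lemma}
\begin{proof}
Write $U$ as a finite union of sets
\[
U_j=\{u=(u_1,\dots,u_r)\mid h_j(u)=0,\ f(u)>0\text{ for all }f\in F_j\},
\]
where $h_j$ is a polynomial and $F_j$ is a finite set of polynomials containing the constant $1$. Let $D\ge1$ bound all the degrees. Our variables are scalars $\theta_i,\tau_j\ge0$ and linear functionals $\lambda_j$ on the polynomials in $u$ of degree at most $D$. For all $i$ and $j$, all $f\in F_j$ and all monomials $\mu$ of degree less than $D$, we impose
\begin{gather*}
x_i-(\theta_i,0)\in Q_i,\qquad x_i\pm\big(\lambda_j(\mu),\lambda_j(\mu u_i)\big)\in Q_i,\\
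\lambda_j(h_j)=0,\qquad\lambda_j(f)\ge\tau_j,\qquad\sum_i\theta_i+\sum_j\tau_j>0.
\end{gather*}
Here $\lambda_j$ acts on the vector $\mu u_i$ coordinatewise.

Let $x\in G$. If $x_i$ is an interior point, take $\theta_i>0$ small and all other variables zero. Otherwise $\hat u=(\rho(x_i))_i$ lies in some $U_j$. Take $\lambda_j(f)=\varepsilon f(\hat u)$ with $\varepsilon>0$ small, then $\tau_j>0$ small, and all other variables zero. In both cases the constraints hold.

Conversely, suppose that the constraints hold. Then $x_i\in Q_i$ for all $i$. If no block is an interior point, all $\theta_i$ vanish, so some $\tau_j$ is positive. Each vector $(\lambda_j(\mu),\lambda_j(\mu u_i))$ is a multiple of the boundary point $x_i$. Since $\lambda_j(1)>0$, all $x_i$ are nonzero, and
\[
\lambda_j(\mu u_i)=\lambda_j(\mu)\rho(x_i).
\]
By induction on the degree, $\lambda_j$ is $\lambda_j(1)$ times evaluation at $\hat u=(\rho(x_i))_i$. The remaining constraints then give $\hat u\in U_j$.
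\end{proof}

\begin{proposition}\label{prop:delete}
If $C$ is representable and $T\subseteq C$ is semialgebraic, then $C[T]$ is representable.
\end{proposition}
\begin{proof}
Write $C=\{p\mid\xi(p,y)\in K\text{ for some }y\}$ with $\xi$ affine. Since $\theta\ge0$ is equivalent to $(\theta,0,0)\in\SOC3$, we may assume that $K$ has only Lorentz factors. Let $Z$ be the semialgebraic set of points $\xi(t,y)\in K$ with $t\in T$, and put
\[
J(Z)=\{x\mid x-\varepsilon z\in K\text{ for some }z\in Z\text{ and }\varepsilon>0\}.
\]
We claim that $C[T]=\{p\mid\xi(p,y)\in J(Z)\text{ for some }y\}$. The inclusion $\subseteq$ follows by taking convex combinations. For the converse, suppose that $\xi(p,y)-\varepsilon\xi(t,\tilde y)\in K$, with $t\in T$ and $\xi(t,\tilde y)\in K$. We may decrease $\varepsilon$ so that $\varepsilon<1$. Dividing by $1-\varepsilon$ shows that $(p-\varepsilon t)/(1-\varepsilon)\in C$, so $p\in C[T]$.

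It remains to represent $J(Z)$. This set is convex, because it lies in $K$ and is closed under positive scaling and under adding points of $K$. If $Z$ is split into finitely many parts, $J(Z)$ is therefore the convex hull of the corresponding sets. So we may assume that $Z$ is nonempty and that there are index sets $I_1,I_2$ with the following property. For all $z\in Z$, the block $z_i$ is a nonzero boundary point if $i\in I_1$, an interior point if $i\in I_2$, and zero otherwise.

By the facial structure of the Lorentz cone, a point $x\in K$ lies in $J(Z)$ exactly when both of the following hold:
\begin{enumerate}[(a)]
\item $x_i$ is an interior point for all $i\in I_2$;
\item there is $z\in Z$ such that, for each $i\in I_1$, the block $x_i$ is an interior point or a positive multiple of $z_i$.
\end{enumerate}
Condition (a) is represented by $x_i-(\theta,0)\in Q_i$ and $\theta>0$. For each nonempty $R\subseteq I_1$, let $G_R$ be the set in Lemma \ref{lem:gadget} for the blocks in $R$ and for $U=\{(\rho(z_i))_{i\in R}\mid z\in Z\}$. Condition (b) implies that $(x_i)_{i\in R}\in G_R$ for every $R$. Conversely, these finitely many representable conditions imply (b). To see this, take $R$ to be the set of $i\in I_1$ for which $x_i$ is not an interior point; if this set is empty, any $z\in Z$ works.
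\end{proof}

\subsection{The characterization}
\begin{theorem}\label{thm:exact}
Let $S,W\subseteq\R^k$ be disjoint.
\begin{enumerate}[i.]
\item $S$ is representable if and only if it is convex and
\begin{equation}\label{eq:cover}
S=C_1[T_1]\cup\dots\cup C_N[T_N]
\end{equation}
for some closed representable sets $C_j$ and semialgebraic sets $T_j\subseteq C_j$. If $S$ has a representation with $m$ Lorentz cones, one can take $N\le2^m$.
\item There is a family with feasible set $S$ and weakly infeasible set $W$ if and only if $S$ is as in $(i)$ and $S\cup W$ is closed and representable.
\end{enumerate}
\end{theorem}
\begin{proof}
$(i)$ If $S$ is convex and \eqref{eq:cover} holds, then $S$ is the convex hull of finitely many sets that are representable by Proposition \ref{prop:delete}. So $S$ is representable.

Conversely, let $S$ be the feasible set of $(K,L,c(p))$, and let $K_1,\dots,K_N$ be the leaves of $K$. Put
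\[
C_j=\{p\mid c(p)\in K_j+L\},\qquad T_j=\{p\in C_j\mid c(p)+K_j\subseteq K+L\}.
\]
Each $C_j$ is closed and representable, and each $T_j$ is semialgebraic by quantifier elimination. For $t\in T_j$, $p\in C_j$ and $0\le\lambda<1$, we have
\[
c\big((1-\lambda)t+\lambda p\big)\in(1-\lambda)\big(c(t)+K_j+L\big)\subseteq K+L.
\]
So $C_j[T_j]\subseteq S$. If $p\in S$, pick $x\in K\cap(L+c(p))$. Proposition \ref{prop:leaves} with $X=\{x\}$ shows that $p\in T_j$ for some $j$. This proves \eqref{eq:cover}.

$(ii)$ We first show that the closure of a representable set $S$ is the feasible set of a family with no weakly infeasible member. This is clear if $S=\emptyset$. Otherwise, keep the notation above and apply Proposition \ref{prop:leaves} to $X=K\cap(L+c(\R^k))$. We obtain $j$ with $S\subseteq C_j$ and $T_j\ne\emptyset$. Then $C_j[T_j]$ is a subset of $S$ that is dense in $C_j$, so $C_j=\cl S$. Since $K_j+L$ is closed, $(K_j,L,c(p))$ is the desired family.

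In particular, $\cl(K+L)$ is representable. For any family, $S\cup W$ is an affine preimage of this cone, which proves necessity.

For sufficiency, take a representation $c(p)+By\in K$ of $S$. Add variables $e$ and $s$, and replace it by
\[
c(p)+By+e\in K,\qquad\norm e^2\le s\cdot0.
\]
The feasible set is still $S$. No member is strongly infeasible, as we see by taking $y=0$, $e=-c(p)$ and $s\to\infty$. Now adjoin, in separate variables, a family with feasible set $S\cup W$ and no weakly infeasible member. The combined family is feasible exactly on $S$, and strongly infeasible exactly outside $S\cup W$.
\end{proof}

\begin{example}
The bound $2^m$ is sharp. Let $S$ be the feasible set of the system $w_i^2\le b_iy_i$, $i=1,\dots,m$, with parameters $(b,w)$. For $I\subseteq\{1,\dots,m\}$, let $p_I(\varepsilon)$ have $(b_i,w_i)=(\varepsilon,1)$ for $i\in I$ and $(b_i,w_i)=(0,0)$ otherwise. In any cover \eqref{eq:cover}, some $C_j[T_j]$ contains $p_I(\varepsilon)$ for arbitrarily small $\varepsilon>0$, and then $p_I(0)\in C_j$. Suppose that the same $j$ serves $I$ and $I'$, and that $i\in I\setminus I'$. By \eqref{eq:absorb}, $S$ then contains a point with $b_i=0$ and $w_i=1/2$, which is impossible.
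\end{example}

\begin{corollary}\label{cor:sphere}
\begin{enumerate}[i.]
\item Let $Z$ be a semialgebraic set of extreme points of a closed representable set $C$. Some family has feasible set $C\setminus Z$ and weakly infeasible set $Z$. In particular, every semialgebraic subset of a sphere is a weakly infeasible set.
\item Every convex semialgebraic set $S\subseteq\R^2$ is representable.
\end{enumerate}
\end{corollary}
\begin{proof}
$(i)$ The set $C\setminus Z$ is convex and equals $C[C\setminus Z]$.

$(ii)$ Intervals are representable, so assume that $S$ has interior points. Scheiderer \cite[Theorem 0.1]{Sch21} proved that closed convex semialgebraic subsets of the plane are representable. This applies to $C=\cl S$. The boundary of $C$ lies in an algebraic curve, so $C$ has finitely many one-dimensional faces $E_j$. Let $T=S\setminus\bigcup_jE_j$. An open segment from a point of $T$ to another point of $C$ lies in $\inte C\subseteq S$. So $S$ is the union of $C[T]$ and the intervals $S\cap E_j$, and hence is their convex hull.
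\end{proof}

The next example shows that \eqref{eq:cover} is a real restriction, even when the closure of $S$ is representable.

\begin{example}\label{ex:three}
Consider the convex semialgebraic set
\[
S=\{(u,z,v)\mid u>0,\ z>u^2\}\cup\{(u,u^2,1/u)\mid u>0\}.
\]
Its closure is given by $u\ge0$ and $u^2\le z$. Suppose that \eqref{eq:cover} holds. Some $C_j[T_j]$ contains $p^\nu=(1/\nu,1/\nu^2,\nu)$ for infinitely many integers $\nu$. Then $(0,0,1)$ is a recession direction of the closed convex set $C_j$. By \eqref{eq:absorb}, $p^\nu+(0,0,1)\in S$ for these $\nu$, which is false. So $S$ is not representable.

It follows that the set of a reducing direction together with a point of the cone it relaxes to,
\[
\mathcal R=\{(a,d)\mid a\in\SOC3,\ d\in\cl(\SOC3+\R a)\},
\]
is not representable either. Indeed, put $a=(1+z,1-z,2u)$ and $d=(v,v,1)$. When $z=u^2$, the relaxed cone is the half-space $\{x\mid x^Ta'\ge0\}$, and $d^Ta'=2u(uv-1)$. So $S$ is defined by $u>0$ and $(a,\pm d)\in\mathcal R$.
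\end{example}

The exact dual of Hu \cite{Hu} stays within second order cone programming by representing only a part of each tangent space and then rescaling. The example shows that the full tangent space constraint $(a,\pm d)\in\mathcal R$ has no such representation. It also recovers Fawzi's theorem \cite{Fawzi} that the $3\times3$ positive semidefinite cone is not representable, because $S$ is defined by $u>0$ and the existence of $y$ with
\[
\begin{pmatrix}1&u&v\\u&z&1\\v&1&y\end{pmatrix}\succeq0.
\]

\section{Conclusion}\label{sec:conc}
The number of Lorentz cones restricts the topology of the weakly infeasible set only when it is at most two, and Theorem \ref{thm:main} gives the exact restriction. Theorem \ref{thm:exact} identifies what weak infeasibility adds to the closed representable sets: deletion of semialgebraic families of faces, followed by finite convex unions. We have not tried to minimize the dimensions of the cones or the number of linear inequalities in our constructions.

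\end{document}
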